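\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}

\title{Ancestral state reconstruction on trees of arbitrary height\\ when the rate of evolution depends on the trait}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Brownian motion, the ancestral state can be estimated consistently along a nested sequence of trees exactly when $\one^\top\V_n^{-1}\one\to\infty$, where $\V_n$ is the matrix of shared ancestry times. For bounded heights, the same condition governs many other models. We study it on trees of arbitrary height, for traits that follow $dX=\sigma(X)\,dB$ with a known measurable function $\sigma$ bounded away from $0$ and $\infty$. The condition is always sufficient. Let $r=\sup\sigma/\inf\sigma$. We prove that it is necessary for every $\sigma$ with $r\le r_0$, where $r_0>1$ is an absolute constant that we do not compute. It is also necessary for every periodic $\sigma$, and for almost every stationary random $\sigma$ confined between two constants whose ratio is less than $3$. When $r<3$, the minimax mean squared error has order $1/(\one^\top\V^{-1}\one)$ on every tree, with explicit constants. However, the condition is not necessary in general. If $\sigma$ is constant except for one jump by a factor of more than $2.3621$, there is a sequence of trees on which $\one^\top\V_n^{-1}\one$ is bounded and a consistent estimator exists.
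\end{abstract}

\section{Introduction}

A trait measured on a group of species carries a trace of its value in their common ancestor. Recovering that value is a routine step in comparative studies, and for continuous traits it is usually done under a Brownian motion (BM) model \citep{felsenstein}. Because the species share their history, the error need not vanish as more of them are sampled. One would like to read from the tree whether it does.

\citet{ane} found the answer for the maximum likelihood estimator under BM: it is consistent if and only if $\one^\top\V_n^{-1}\one\to\infty$. We call this \emph{An\'e's condition}. For discrete traits, \citet{fanroch} introduced the big bang condition, which asks for unboundedly many lineages arbitrarily close to the root. \citet{hodinh} proved that the two conditions coincide on nested trees of bounded height, and that they decide whether a consistent estimator exists under the BM, regular discrete and threshold models. \citet{vu} extended this to a large class of diffusions, again for bounded heights.

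In that setting, the only obstacle to consistency is a bottleneck near the root, and a bottleneck affects all these models alike. On tall trees, information can also be lost gradually, over many time scales. \citet{hodinh} showed that the big bang condition is then too weak. They also showed that An\'e's condition is no longer sufficient for finite-state chains, which forget their initial state exponentially fast. This leaves a basic question. Does An\'e's condition describe all traits that spread diffusively, or is it special to BM?

Exact criteria on general tall trees are known for some very symmetric models, for the related question of whether any information about the root survives. These are the two-state symmetric model \citep{ekps,pp} and, on trees of bounded degree, the four-state symmetric model \citep{openai}. For two-state chains, the threshold given by linear estimators remains correct under a small asymmetry \citep{bcmr} and fails under a large one \citep{mossel}. We know of no published counterpart for diffusions with a state-dependent rate.

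In this work, we consider traits that follow $dX=\sigma(X)\,dB$, where $\sigma$ is any measurable function lying between two positive constants. Such a trait has the same mean as BM and, up to constants, the same covariances. Hence An\'e's condition is sufficient, and the question is whether a nonlinear estimator can succeed without it. The answer depends on the contrast $r=\sup\sigma/\inf\sigma$. Below an absolute constant $r_0>1$, An\'e's condition is necessary for every $\sigma$ and every sequence of trees. Above $r_*\approx2.362$, a single jump in $\sigma$ makes it unnecessary. The arrangement of the rates also matters: the condition is necessary for periodic $\sigma$ of any contrast, and almost surely for stationary $\sigma$ of contrast below $3$. Finally, for every $\sigma$ of contrast below $3$, the usual BM estimator is minimax up to an explicit constant that does not depend on the tree.

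Under BM, lower bounds can be obtained by translating the history of the trait. That argument is not available here, because a translation changes the rate. We follow instead the moments of the score function from the leaves to the root. The recursions are in the spirit of \citet{stam} and \citet{pp}. The main difficulty is that a constant factor lost at each time scale, however close to $1$, would destroy the criterion. We avoid this loss by correcting the Fisher information with the third and fourth moments of the score.

\section{Settings}

All trees are finite, rooted and known, and their edges have positive lengths. Let $(\tree_n)$ be a nested sequence of trees with a common root, where $\tree_n$ has $n$ leaves. We make no assumption on heights or degrees. For a tree $\tree$, the entry $(j,k)$ of $\V$ is the length shared by the paths from the root to leaves $j$ and $k$. We write
\[
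C=C(\tree)=\one^\top\V^{-1}\one,\qquad C_n=C(\tree_n).
\]

\paragraph{Trait model}
A \emph{rate profile} is a Borel function $\sigma:\R\to[\sigma_-,\sigma_+]$ with $0<\sigma_-\le\sigma_+<\infty$. Its \emph{contrast} is $r=\sigma_+/\sigma_-$. The equation $dX=\sigma(X)\,dB$ has a unique solution in law, which is a time change of BM \citep[Section 5.5]{ks}. The trait starts from $\mu\in\R$ at the root and follows this diffusion along the edges, independently on sister lineages given their common starting value. We assume that $\sigma$ is known and put $a=\sigma^2/2$. The law of the leaf values $(Y_j)$ is denoted by $P_\mu$. An estimator is \emph{consistent} if it converges to $\mu$ in probability for every $\mu\in\R$.

The model includes evolution with drift on a bounded landscape, of the kind proposed by \citet{boucher}. Indeed, suppose that $dX=f(X)\,dt+\sigma(X)\,dB$ and that $\int_0^xf/\sigma^2$ is bounded. Let $s'(x)=\exp(-2\int_0^xf/\sigma^2)$. Then $s$ is bi-Lipschitz, and $s(X)$ follows our model with profile $(\sigma s')\circ s^{-1}$.

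\paragraph{The tree as an electrical network}
For leaf weights $p$ that sum to one, $p^\top\V p=\sum_e|e|\,p(e)^2$, where $|e|$ is the length of edge $e$ and $p(e)$ is the total weight below it. The minimum is $1/C$. So $C$ is the effective conductance between the root and the leaves when the resistance of each edge is its length. In particular, $C_n$ is nondecreasing.

We regard each edge as a closed segment. A quantity attached to a point of an edge refers to the leaves below that edge. It is \emph{additive} if its value at the lower end of an internal edge, or at the root, is the sum of its values at the upper ends of the child edges. Let $t$ be the distance from the root, and let $\D=-\partial_t$ be the derivative along an edge \emph{toward} the root.

The conductance $c$ from a point to the leaves below it is additive, is infinite at the leaves, and satisfies $\D(1/c)=1$. Let $h$ be the voltage that equals $1$ at the root and $0$ at the leaves. The current $i=ch=\D h$ is additive and constant on each edge. We will use
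\begin{equation}\label{eq:elec}
\int_{\tree}i^2=C,\qquad ti\le1-h,\qquad
\sum_v\sum_{e\ne e'}i_ei_{e'}\le C^2,\qquad
\sum_vt(v)\sum_{e\ne e'}i_ei_{e'}\le C,
\end{equation}
where the inner sums are over ordered pairs of child edges of the node $v$. The first relation is the energy identity. The second holds because $i$ decreases along paths from the root. The last two telescope, since the inner sum equals $i(v)^2-\sum_ei_e^2$.

\begin{lemma}\label{lem:riccati}
Let $J\ge0$ be finite and additive, and suppose that $\D J\le-\gamma J^2$ on every edge, where $\gamma>0$. Then $J\le c/\gamma$ everywhere.
\end{lemma}

\begin{proof}
The bound holds at the leaves and is preserved at nodes. It is preserved along edges because $\D(1/J)\ge\gamma=\D(\gamma/c)$ wherever $J>0$.
\end{proof}

\paragraph{Bayes risk}
A \emph{prior} is a compactly supported $C^1$ probability density $q$ with $\I(q)=\int q'^2/q<\infty$. Let $B(q)$ be the smallest mean squared error of an estimator when $\mu$ has density $q$, and write $B_n(q)$ for its value on $\tree_n$. If a consistent estimator exists, then $B_n(q)\to0$, by truncation and dominated convergence.

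\begin{lemma}[van Trees inequality; \citet{gl}]\label{lem:vt}
In a smooth one-parameter model with positive densities and bounded Fisher information $F_2(x)$, we have $1/B(q)\le\int qF_2+\I(q)$.
\end{lemma}

\section{Necessary and sufficient condition for consistency without a bound on heights}

Let $r_*=2.3620\ldots$ be the larger root of $r+1/r=2+\pi/4$.

\begin{thm}\label{thm:main}
There is an absolute constant $r_0>1$ such that the following statements hold.
\begin{itemize}
\item For every rate profile and every nested sequence of trees, a consistent estimator exists if $C_n\to\infty$.
\item For every nested sequence of trees, the condition $C_n\to\infty$ is also necessary in each of these cases:
\begin{itemize}
\item[(a)] $\sigma$ is periodic;
\item[(b)] $\sigma$ is almost any sample of a measurable stationary process with values in a fixed interval $[\sigma_-,\sigma_+]$, where $\sigma_+<3\sigma_-$;
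\item[(c)] $\sigma$ is any rate profile with $r\le r_0$.
\end{itemize}
\item For every rate profile with $r<3$ and every tree,
\begin{equation}\label{eq:minimax}
\frac{9\sigma_-^2-\sigma_+^2}{8C}\le\inf_{\hat\mu}\sup_{\mu\in\R}E_\mu(\hat\mu-\mu)^2\le\frac{\sigma_+^2}{C}.
\end{equation}
\item For every $r>r_*$, there are a rate profile of contrast $r$ and a nested sequence of trees such that $C_n$ is bounded and a consistent estimator exists.
\end{itemize}
\end{thm}

We first prove sufficiency and derive equations for the moments of the score. Case (a) is Theorem~\ref{thm:periodic}. Case (b) and the minimax bound are Theorem~\ref{thm:three}. Both arguments average the information over the ancestral state. Case (c), which is Theorem~\ref{thm:small}, needs a bound at each individual state. The counter-example is given in Section~\ref{sec:jump}.

\subsection{Sufficiency and the moments of the score}

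Let $\hat\mu=\sum_jp_jY_j$ with $p=\V^{-1}\one/C$. This is the maximum likelihood estimator under BM. The error $\hat\mu-\mu$ is the sum over edges of $p(e)$ times the increment of the trait along $e$. These increments are centered and orthogonal, with variances at most $\sigma_+^2|e|$. Hence $E_\mu(\hat\mu-\mu)^2\le\sigma_+^2/C$. This proves sufficiency and the upper bound in \eqref{eq:minimax}.

For lower bounds, we work with \emph{smoothed models}. In a smoothed model, $a$ is smooth with bounded derivatives of all orders, and each leaf is observed with an independent logistic error. None of our final bounds depends on the amount of smoothing.

\begin{lemma}\label{lem:smooth}
Given a rate profile and a tree, mollify $a$ at scale $1/m$ and use logistic errors of scale $1/m$. For every $\mu$, the laws $P^{(m)}_\mu$ of the observations converge weakly to $P_\mu$. Consequently,
\[
B(q)\ge\limsup_mB^{(m)}(q),\qquad \KL(P_x,P_z)\le\liminf_m\KL(P^{(m)}_x,P^{(m)}_z).
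\]
\end{lemma}

\begin{proof}
The diffusion from $x$ is $x+B$ run with the inverse of the clock $\int_0^t\sigma^{-2}(x+B_s)\,ds$. The mollified profiles have the same bounds as $\sigma$ and converge to it almost everywhere. By the occupation time formula, the clocks converge locally uniformly, also when the starting points vary and converge. Induction over the edges gives the weak convergence. The Bayes risk is an infimum over bounded continuous estimators, and the risk of each of these converges. The last claim is the lower semicontinuity of the Kullback--Leibler divergence.
\end{proof}

Fix a smoothed model and a point of the tree. Let $L_y(x)$ be the density of the observations $y$ below that point, given that the trait there equals $x$. Write $\ell=\log L$ and use primes for derivatives in $x$. Then $\D L=aL''$ on edges, and the likelihoods of sister branches multiply at nodes.

In the coordinate $\int dx/\sigma$, the diffusion has additive noise and a drift with bounded derivatives. So the leaf values can be realized as increasing functions $Y_j(x)$ whose derivatives of all orders have deterministic bounds. Each derivative of the logistic density $k$ is bounded by a multiple of $k$. Since $L_y(x)=E\prod_jk(y_j-Y_j(x))$, all derivatives of $\ell$ in $x$ are bounded uniformly in $(x,y)$. This justifies the differentiations and integrations by parts below.

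Define
\[
F_k(x)=\int L\,(\ell')^k\,dy,\qquad G_k(x)=\int L\,(\ell')^k(\ell'')^2\,dy .
\]
Thus $F_2$ is the Fisher information. The scores of sister branches are independent and centered. So $F_2$ and $F_3$ are additive, and at a node
\begin{equation}\label{eq:node}
F_4=\sum_eF_{4,e}+3\sum_{e\ne e'}F_{2,e}F_{2,e'} .
\end{equation}
Direct differentiation and the identity $\int L\ell''\,dy=-F_2$ give
\begin{equation}\label{eq:basic}
F_k'=F_{k+1}+k\int L\,(\ell')^{k-1}\ell''\,dy,\qquad G_0\ge F_2^2 .
\end{equation}
From now on, integrals without a differential are over $x\in\R$, unless they are marked as integrals over the tree.

\begin{lemma}\label{lem:evol}
Let $\omega(t,x)$ be a locally Lipschitz weight that decays exponentially in $x$ together with its first derivatives. For $k\ge2$ and any constant $\beta$,
\begin{equation}\label{eq:evol}
\D\int\omega F_k=-\int(\partial_t\omega)F_k-\int a\omega'F_k'-k(k-1)\int a\omega G_{k-2}-(k-1)\int(a-\beta)(\omega F_{k+1})' .
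\end{equation}
\end{lemma}

\begin{proof}
Put $f=(L')^k/L^{k-1}$ and $u=k(\ell')^{k-1}L'''-(k-1)(\ell')^kL''$. Then
\begin{gather*}
\D f=au+ka'(\ell')^{k-1}L'',\qquad f'=k(\ell')^{k-1}L''-(k-1)L(\ell')^{k+1},\\
f''=u+k(k-1)L(\ell')^{k-2}(\ell'')^2 .
\end{gather*}
Integrating over $y$ gives $\D F_k=(aF_k')'-k(k-1)aG_{k-2}+(k-1)a'F_{k+1}$. Multiply by $\omega$ and integrate by parts.
\end{proof}

\subsection{Periodic rate profiles}

By rescaling the trait, we may take the period to be $1$. We use a symmetrized Kullback--Leibler divergence as an additive quantity, as \citet{pp} and \citet{fk} do for finite-state chains.

\begin{thm}\label{thm:periodic}
Let $\sigma$ have period $1$, and put $M=\int_0^1dx/a(x)$. On every tree,
\[
\int_0^1\KL(P_x,P_{x+1})\,\frac{dx}{a(x)}\le2M^2C .
\]
Hence there is no consistent estimator if $C_n$ is bounded.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:smooth} and Fatou's lemma, it is enough to prove the inequality in a smoothed model. At any point of the tree, define
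\[
S(x,z)=\int L(x)\,\ell'(z)\,dy,\qquad \Phi_\pm(x)=\int L(x)\,[\ell(x)-\ell(x\pm1)]\,dy .
\]
We have $S(x,x)=0$ and $S(x+1,z+1)=S(x,z)$, and $\Phi_\pm$ have period $1$.

We claim that $S(x,z)$ is nondecreasing in $x$. The transition density of a one-dimensional diffusion is totally positive of order two \citep{km}. So is $k(y-x)$, because $k$ is log-concave. This property is preserved by composition of kernels and by multiplication by positive functions of one variable \citep{karlin}. When the other observations are fixed, $L_y(z)$ is obtained by these operations along the path to leaf $j$. Thus $\ell_y'(z)$ is nondecreasing in each $y_j$. The claim follows because the observations are stochastically increasing in $x$.

Set $N=\int_0^1[S(z+1,z)-S(z-1,z)]\,dz$. By the claim and periodicity,
\begin{equation}\label{eq:N}
\Phi_+(x)+\Phi_-(x)=-\int_x^{x+1}S(x,z)\,dz+\int_{x-1}^xS(x,z)\,dz\le N .
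\end{equation}
The functions $L(\cdot)$ and $L(\cdot\pm1)$ solve the same equation along an edge. Therefore,
\[
\D\Phi_\pm=a\Phi_\pm''-a\int L(x)\,[\ell'(x)-\ell'(x\pm1)]^2\,dy\le a\Phi_\pm''-aS(x,x\pm1)^2 .
\]
Let $J=\int_0^1(\Phi_++\Phi_-)\,dx/a$. It is additive, and $J\le MN$ by \eqref{eq:N}. Periodicity also gives $N=\int_0^1[S(x,x-1)-S(x,x+1)]\,dx$. Hence
\[
\D J\le-\int_0^1[S(x,x+1)^2+S(x,x-1)^2]\,dx\le-\frac{N^2}{2}\le-\frac{J^2}{2M^2},
\]
and Lemma~\ref{lem:riccati} gives the inequality.

Along a nested sequence, $\KL(P_x,P_{x+1})$ is nondecreasing in $n$. If $C_n$ is bounded, monotone convergence shows that this divergence is bounded for almost every $x\in[0,1]$. A consistent estimator would give events whose probabilities tend to $1$ under $P_x$ and to $0$ under $P_{x+1}$, which is then impossible.
\end{proof}

\subsection{Rate profiles with contrast below three}

\begin{thm}\label{thm:three}
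If $r<3$, the lower bound in \eqref{eq:minimax} holds on every tree. In case (b) of Theorem~\ref{thm:main}, if $C_n$ is bounded, then almost surely there is no consistent estimator.
\end{thm}

In this subsection and the next, we multiply the edge lengths by $\sigma_-^2/2$ and divide $a$ by the same number. The law of the observations is unchanged, and now $1\le a\le r^2$. To return to the original units, replace $C$ by $2C/\sigma_-^2$. Let $\lambda_R(x)=e^{-|x|/R}/(2R)$.

\begin{proof}
We use the free constant $\beta$ in \eqref{eq:evol} to make a quadratic form positive, a device familiar from entropy methods \citep{jm}. Fix $0<\gamma<(9-r^2)/4$ and choose $\beta<1$ with $(9\beta-r^2)/4>\gamma$. For all real $u,v$,
\[
2au^2+(a-\beta)(v^2+3uv)=(a-\beta)\Big(v+\frac32u\Big)^2+\frac{9\beta-a}{4}u^2\ge\gamma u^2+\eta(u^2+v^2),
\]
where $\eta>0$ does not depend on $a\in[1,r^2]$.

In a smoothed model, let $J=\int\lambda_RF_2$ and apply \eqref{eq:evol} with $k=2$. Take $u=\ell''$ and $v=(\ell')^2$ above. By \eqref{eq:basic}, the terms that do not contain $\lambda_R'$ add up to at most
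\[
-\gamma\int\lambda_RG_0-\eta\int\lambda_R(G_0+F_4).
\]
We have $|\lambda_R'|=\lambda_R/R$, and both $|F_2'|$ and $|F_3|$ are at most $3\sqrt{F_2(G_0+F_4)}$. So the remaining terms are at most $\eta\int\lambda_R(G_0+F_4)+KJ/R^2$, where $K$ depends only on $r$, $\beta$ and $\gamma$. Since $G_0\ge F_2^2$,
\[
\D J\le-\gamma J^2+KJ/R^2 .
\]
Let $H$ be the height of the tree. The additive quantity $\tilde J=e^{Kt/R^2}J$ satisfies $\D\tilde J\le-\gamma e^{-KH/R^2}\tilde J^2$. By Lemma~\ref{lem:riccati}, we have $J\le e^{KH/R^2}C/\gamma$ at the root.

Let $q$ be a prior supported in $[-s,s]$, and write $q_z=q(\cdot-z)$. Then $\lambda_R*q\le e^{s/R}\lambda_R$, so Lemma~\ref{lem:vt} gives
\begin{equation}\label{eq:avg}
\int\frac{\lambda_R(z)}{B(q_z)}\,dz\le e^{s/R+KH/R^2}\,\frac{C}{\gamma}+\I(q).
\end{equation}
By Lemma~\ref{lem:smooth} and Fatou's lemma, \eqref{eq:avg} also holds without smoothing. The minimax risk is at least $B(q_z)$ for every $z$. Let $R\to\infty$, then let $\gamma\uparrow(9-r^2)/4$, and finally dilate $q$ so that $\I(q)\to0$. In the original units, the result is the lower bound in \eqref{eq:minimax}.

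If $\sigma$ is stationary, the law of $B(q_z)$ does not depend on $z$. Taking expectations in \eqref{eq:avg} and letting $R\to\infty$, we get $E[1/B_n(q)]\le C_n/\gamma+\I(q)$. The sequence $1/B_n(q)$ is nondecreasing. If $C_n$ is bounded, its limit is finite almost surely, so $B_n(q)$ does not tend to $0$.
\end{proof}

\subsection{Arbitrary rate profiles with small contrast}

The bound \eqref{eq:avg} averages over a window of width at least of order $\sqrt H$. As the heights grow, it loses control of any fixed set of ancestral states. The next theorem has no such loss.

\begin{thm}\label{thm:small}
There is an absolute constant $r_0>1$ with the following property. If $r\le r_0$, then for every tree and every prior $q$,
\[
B(q)\ge\frac{1}{4C/\sigma_-^2+\I(q)} .
\]
Hence there is no consistent estimator if $C_n$ is bounded.
\end{thm}

We work in a smoothed model with $1\le a\le1+\epsilon$ and $\epsilon\le1/12$. By Lemmas~\ref{lem:vt} and~\ref{lem:smooth}, it is enough to show that, when $\epsilon$ is below an absolute constant,
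\begin{equation}\label{eq:goal}
F_2(x)\le2c\quad\text{for all $x$ and at all points of the tree.}
\end{equation}
In this subsection, $K$ denotes absolute constants that may change from line to line. Put
\[
\rho_t=\lambda_{20\sqrt t},\qquad W=F_6+G_2 .
\]
By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\begin{gathered}
|F_3|\le\sqrt{F_2F_4},\qquad |F_5|\le\sqrt{F_4W},\qquad |G_1|\le\sqrt{G_0W},\\
|F_3'|\le F_4+3\sqrt{F_4G_0},\qquad |F_4'|\le5\sqrt{F_4W},\qquad F_5'\ge F_6-5\sqrt{F_6G_2}.
\end{gathered}
\end{equation}
We first show that a bound on the second moment of the score implies a bound on the fourth.

\begin{lemma}\label{lem:four}
Let $s=t+t_0>0$ for a constant $t_0\ge0$. On every edge,
\begin{equation}\label{eq:four}
\D\int\rho_sF_4\le\frac{3}{4s}\int\rho_sF_4-\frac18\int\rho_sW .
\end{equation}
Moreover, if $F_2\le2c$ for all $x$ at all points below a given point, then $\int\rho_{1/c}F_4\le536\,c^2$ at that point.
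\end{lemma}

\begin{proof}
Apply \eqref{eq:evol} with $k=4$ and $\beta=3/4$, so that $b=a-\beta\in[1/4,1/3]$. We have $-\partial_t\rho_s\le\rho_s/(2s)$. Next,
\[
-12aG_2-3bF_5'\le-12G_2-3bF_6+2bF_6+\frac{225}{8}bG_2\le-\frac W4 .
\]
The terms that contain $\rho_s'$ are bounded by the integral of
\[
\frac{7\rho_s}{20\sqrt s}\sqrt{F_4W}\le\frac{\rho_sW}{8}+\frac{\rho_sF_4}{4s}.
\]
Adding these bounds gives \eqref{eq:four}.

For the second claim, take the given point as the root, with conductance $C$. Let $t_0=1/C$ and $P=\int\rho_sF_4$. Jensen's inequality gives $\int\rho_sW\ge P^{3/2}$. By \eqref{eq:elec}, $si=ti+i/C\le2$. Thus
\[
\D(sh^3P)\le sh^3\Big(3cP-\frac18P^{3/2}\Big)\le256\,si^3\le512\,i^2 .
\]
At a node, \eqref{eq:node} shows that $sh^3P$ exceeds the sum of its values on the child edges by at most $12s\sum_{e\ne e'}i_ei_{e'}$. At the leaves it vanishes. Summing over the tree with \eqref{eq:elec}, we obtain $P/C\le512C+24C$ at the root.
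\end{proof}

Next, we construct weights for $F_2$ and $F_3$. Let $g_t(x,z)$ be the fundamental solution of $\partial_tg=(ag')'$. It is a symmetric Markov kernel. Note that it differs from the transition density of the trait.

\begin{lemma}[\citet{aronson,davies}]\label{lem:heat}
There is an absolute constant $K$ such that, if $1\le a\le2$, then for all $t>0$ and all $x,z$,
\[
g_t(x,z)+t\,|\partial_tg_t(x,z)|\le Kt^{-1/2}e^{-(x-z)^2/(Kt)} .
\]
\end{lemma}

Let $w_t(x)=g_t(x,0)$ and
\[
\psi_t(x)=-\int_0^t\!\!\int g_{t-s}(x,z)\,(a(z)-1)\,w_s'(z)\,dz\,ds .
\]
Then $\partial_tw=(aw')'$ and $\partial_t\psi=(a\psi')'-(a-1)w'$.

\begin{lemma}\label{lem:weights}
We have $w_t\le K\rho_t$, $\;|\psi_t|\le K\epsilon\sqrt{tw_t\rho_t}\,$ and $\,|\psi_t'|\le K\epsilon\rho_t$.
\end{lemma}

\begin{proof}
Let $\Gamma_t$ be the centered Gaussian density with variance $\Lambda t$, where $\Lambda$ is a large absolute constant. Then $\Gamma_t\le K\rho_t$. In the coordinate $\xi=\int dx/a$, we have $\partial_\xi^2g=a\,\partial_tg$. Fix $x$ and $z$. By Lemma~\ref{lem:heat}, there is a number $N=K\Gamma_t(x-z)/t$ such that $g\le tN$ at $x$ and $|\partial_\xi^2g|\le N$ within $\xi$-distance $\sqrt t$ of $x$. Taylor's formula gives
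\[
0\le g+\delta\,\partial_\xi g+\delta^2N/2\qquad\text{for }|\delta|\le\sqrt t .
\]
Taking $\delta=\pm\sqrt{g/N}$, we conclude that
\[
g\le K\Gamma_t(x-z),\qquad (\partial_xg)^2\le Kg\,\Gamma_t(x-z)/t .
\]
The bound on $w$ follows. By the Cauchy--Schwarz inequality and the semigroup properties of $g$ and $\Gamma$,
\[
\Big(\int g_{t-s}(x,z)\,|w_s'(z)|\,dz\Big)^2\le w_t(x)\int g_{t-s}(x,z)\frac{w_s'(z)^2}{w_s(z)}\,dz\le\frac{K}{s}\,w_t(x)\Gamma_t(x).
\]
Taking square roots and integrating over $s$ gives the bound on $\psi$. Finally,
\[
|\psi_t'|\le K\epsilon\,\Gamma_t\int_0^t(t-s)^{-1/2}s^{-1/2}\,ds\le K\epsilon\rho_t. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The ratio $\sup_xF_2(x)/c$ is continuous along each edge and vanishes at the leaves. Suppose that it reaches $2$, and choose a deepest point where it is at least $2$. By continuity and additivity, the ratio equals $2$ there and is at most $2$ below. Take this point as the root and denote its conductance by $C$. We will show that, at this root,
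\begin{equation}\label{eq:improve}
F_2(0)\le\Big(\frac{37}{19}+K\epsilon\Big)C .
\end{equation}
Our assumptions on $a$ are invariant under translation, so the same bound holds at every $x$. For small $\epsilon$ this is a contradiction, and \eqref{eq:goal} follows.

\emph{Step 1: a corrected Fisher information.} Let $J=\int w_tF_2$ and $P=\int\rho_tF_4$. Note that $J\le2c$. Apply \eqref{eq:evol} with $\beta=1$, once with $(k,\omega)=(2,w)$ and once with $(k,\omega)=(3,\psi)$. The two terms $\mp\int(a-1)w'F_3$ cancel, which is the purpose of $\psi$. What remains is
\[
\D\Big(J+\int\psi F_3\Big)=-2\int awG_0-\int(a-1)wF_3'-6\int a\psi G_1-2\int(a-1)(\psi'F_4+\psi F_4').
\]
By \eqref{eq:cs} and Lemma~\ref{lem:weights}, the last three terms are bounded by $K\epsilon\int(wG_0+\rho_tF_4+t\rho_tW)$. Also, $\int wG_0\ge J^2$. So there is an absolute constant $K_0$ such that, for small $\epsilon$,
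\[
\D\Big(J+\int\psi F_3\Big)\le-J^2+K_0\epsilon\Big(P+t\int\rho_tW\Big),\qquad
\Big|\int\psi F_3\Big|\le K_0\epsilon(J+tP).
\]
By \eqref{eq:four}, $\D(tP)\le-P/4-(t/8)\int\rho_tW$. Define
\[
\mathcal E=J+\int\psi F_3+8K_0\epsilon\,tP .
\]
Then
\begin{equation}\label{eq:E}
\D\mathcal E\le-J^2-K_0\epsilon P,\qquad \mathcal E\le(1+K_0\epsilon)J+9K_0\epsilon\,tP .
\end{equation}
As $t\downarrow0$, the sum of $\mathcal E$ over the edges leaving the root tends to $F_2(0)$.

\emph{Step 2: a cut of the tree.} Follow a path from the root to a leaf. The product $ct$ starts at $0$, is continuous along edges, can only jump downward at nodes, and tends to infinity. Let $\Pi$ be the set of first points on these paths where $ct=1/18$. The energy of the current below $\Pi$ is $U=\sum_\Pi h^2c=\sum_\Pi hi$. Since $\sum_\Pi i=C$, the energy above $\Pi$ satisfies
\[
C-U=\sum_\Pi i(1-h)\ge\sum_\Pi ti^2=\frac{U}{18}.
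\]
Thus $U\le18C/19$.

\emph{Step 3: summation above the cut.} Above $\Pi$ we have $ct\le1/18$, so \eqref{eq:E} yields
\[
\D(h^2\mathcal E)=h^2(2c\,\mathcal E+\D\mathcal E)\le h^2(2cJ-J^2+2K_0\epsilon cJ)\le(1+4K_0\epsilon)\,i^2 .
\]
The quantities $J$ and $\int\psi F_3$ are additive. By \eqref{eq:node}, the value of $h^2\mathcal E$ at a node exceeds the sum over its child edges by at most $96K_0\epsilon\,t\sum_{e\ne e'}i_ei_{e'}$. By \eqref{eq:elec}, these excesses add up to at most $96K_0\epsilon C$.

On $\Pi$ we have $\rho_t\le\sqrt{18}\,\rho_{1/c}$, so Lemma~\ref{lem:four} gives $tP\le Kc$. Hence $\mathcal E\le(2+K\epsilon)c$ on $\Pi$. Summing from $\Pi$ to the root,
\[
F_2(0)\le(2+K\epsilon)U+(1+K\epsilon)(C-U)+K\epsilon C\le C+U+K\epsilon C .
\]
This proves \eqref{eq:improve}.
\end{proof}

\section{A single jump in the rate}\label{sec:jump}

We now show that the restriction on the contrast in Theorem~\ref{thm:small} cannot be removed. A jump in $\sigma$ makes the law of the trait skewed at every time scale. A nonlinear statistic can then gain a constant factor at each scale. The mechanism comes from the study of finite-state chains on trees of large degree \citep{sly,liuning}. The criterion that the squared skewness should exceed $2$ also appears in \citet{lkz}.

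\begin{thm}\label{thm:jump}
Let $\sigma=\sigma_+$ on $[0,\infty)$ and $\sigma=\sigma_-$ on $(-\infty,0)$, with $\sigma_+/\sigma_->r_*$. There is a nested sequence of trees such that $C_n$ is bounded and a consistent estimator of $\mu\in\R$ exists. The estimator uses only the signs of the leaf values.
\end{thm}

\begin{proof}
Rescale time so that $\sigma_+\sigma_-=1$. The diffusion is the oscillating BM of \citet{kw}. It has the scaling property of BM. Let $\phi$ be the standard normal density and let $p=\sigma_-/(\sigma_++\sigma_-)$. For $x\ge0$, the transition density at time $1$ is
\[
f(x,z)=\begin{cases}
\sigma_+^{-1}\big[\phi\big(\frac{z-x}{\sigma_+}\big)+(2p-1)\phi\big(\frac{z+x}{\sigma_+}\big)\big],&z>0,\\[4pt]
2(1-p)\,\sigma_-^{-1}\phi\big(\frac{z}{\sigma_-}-\frac{x}{\sigma_+}\big),&z<0,
\end{cases}
\]
and the formula for $x\le0$ is symmetric. Expanding on each side of $x=0$ gives
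\begin{equation}\label{eq:expand}
\int\big|f(x,z)-(1+xz)f(0,z)\big|\,dz=O(x^2)\qquad\text{as }x\to0 .
\end{equation}
Let $Y$ have density $f(0,\cdot)$. Then $EY=0$, $EY^2=1$ and $\kappa=EY^3=2\sqrt{2/\pi}\,(\sigma_+-\sigma_-)$. So $\kappa^2=(8/\pi)(r+1/r-2)$, and our assumption means that $\kappa^2>2$.

\emph{Step 1: the gain at one scale.} Let $Z$ be an independent standard normal variable, and put $U=\sqrt s\,Y+Z$ and $b=\kappa\sqrt s/2$. As $s\downarrow0$,
\[
\cov(Y,U+bU^2)=\sqrt s\,(1+\kappa^2s/2),\qquad \var(U+bU^2)=1+s+\kappa^2s/2+O(s^2).
\]
Let $\varphi(u)=u+bu^2$ for $|u|\le1/(2b)$, and extend $\varphi$ by constants to a continuous function on $\R$. It is bounded and nondecreasing. Since $U$ has Gaussian tails, this truncation changes the moments above by less than any power of $s$. Hence
\[
\frac{\cov(Y,\varphi(U))^2}{\var\,\varphi(U)}=s+\Big(\frac{\kappa^2}{2}-1\Big)s^2+O(s^3).
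\]
Fix a small $s$ and a number $\theta<1$ such that $s/\theta$ is strictly less than both this ratio and $2/\pi$. Fix $M\ge1$ with $|\varphi|\le M$, and fix $\alpha_0>0$ strictly less than both $\cov(Y,\varphi(U))$ and $E|Y|$.

\emph{Step 2: a recursion.} A \emph{signal} is a random variable $S\in[-M,M]$ whose law depends on an input $y\in\R$ and is stochastically nondecreasing in $y$. When the input is $Y$, write $m=ES$, $v=\var\,S$ and $\alpha=\cov(Y,S)$. Call the signal \emph{good} if $\alpha\ge\alpha_0$ and $\alpha^2/v\ge s/\theta$. The signal $\mathrm{sign}(y)$ is good, because it has $\alpha=E|Y|$ and $\alpha^2/v=2/\pi$.

Given a good signal and a large number $A$, let $d=\lfloor Asv/\alpha^2\rfloor$. Since $\alpha^2\le v$, we have $\lfloor As\rfloor\le d\le\theta A$. For an input $y$, draw $d$ independent values from $f(y/\sqrt A,\cdot)$. Use them as the inputs of independent copies $S_1,\dots,S_d$ of the signal, and set
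\[
S^{\rm new}=\varphi\Big(\frac{1}{\sqrt{dv}}\sum_{j=1}^d(S_j-m)\Big).
\]
This is again a signal, because the diffusion is stochastically monotone.

We claim that, if $A$ is large enough, $S^{\rm new}$ is good for every good $S$. Consider any sequence of good signals with $A\to\infty$, and fix $y$. By \eqref{eq:expand}, each $S_j$ has mean $m+\alpha y/\sqrt A+O(1/A)$ and variance $v+o(1)$. Also, $v\ge\alpha_0^2$ and $d\alpha^2/(Av)\to s$. By the central limit theorem for bounded variables, the argument of $\varphi$ converges in law to $\sqrt s\,y+Z$. By dominated convergence, the values of $\alpha$ and $v$ for $S^{\rm new}$ converge to those for $\varphi(U)$. The limits satisfy both required inequalities strictly, which proves the claim. Fix such an $A$. Starting from $\mathrm{sign}(y)$, we obtain good signals $S^{(0)},S^{(1)},\dots$ and degrees $d_1,d_2,\dots\le\theta A$, where $S^{(k)}$ is built from $d_k$ copies of $S^{(k-1)}$.

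\emph{Step 3: the trees.} The tree $\mathbb S_k$ has generations of edges numbered $0,\dots,k$. Generation $0$ is a single edge from the root. Edges of generation $j$ have length $A^j$, and for $j<k$ each of them has $d_{k-j}$ child edges. Divide the trait value at the lower end of an edge of generation $j$ by $A^{j/2}$. By scaling, if this normalized value is $y$, the normalized values of the children are independent with density $f(y/\sqrt A,\cdot)$. So the signs of the leaves of $\mathbb S_k$ determine a copy of $S^{(k)}$, whose input has density $f(\mu,\cdot)$.

The tree $\mathbb S_k$ has at most $(\theta A)^k$ leaves, and its terminal edges have length $A^k$. Thus $C(\mathbb S_k)\le\theta^k$. Join $\mathbb S_1,\mathbb S_2,\dots$ at the root, and list their leaves one tree after another. The resulting nested sequence has $C_n\le\theta/(1-\theta)$.

\emph{Step 4: the estimator.} Let $m_k(y)$ be the mean of $S^{(k)}$ at input $y$. It is nondecreasing, and for every $R>0$,
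\[
\alpha_0\le E[Y(m_k(Y)-m_k(0))]\le[m_k(R)-m_k(-R)]\,E|Y|+2M\,E[|Y|;|Y|>R].
\]
So there are $R$ and $\delta>0$ such that $m_k(R)-m_k(-R)\ge\delta$ for all $k$. Let $\chi_k(x)=\int f(x,y)m_k(y)\,dy$. The tail $\int_z^\infty f(x,y)\,dy$ is continuous in $z$ and strictly increasing in $x$. Integrating by parts, we get, for $x<x'$,
\begin{equation}\label{eq:sep}
\inf_k\,[\chi_k(x')-\chi_k(x)]\ge\delta\min_{|z|\le R}\int_z^\infty[f(x',y)-f(x,y)]\,dy>0 .
\end{equation}
When the first $N$ trees are complete, define
\[
\hat\mu=\sup\Big\{x\in[-N,N]:\sum_{k\le N}\chi_k(x)\le\sum_{k\le N}S^{(k)}\Big\},
\]
with $\hat\mu=-N$ if the set is empty. The variables $S^{(k)}$ are independent and bounded, with means $\chi_k(\mu)$. Chebyshev's inequality and \eqref{eq:sep} show that $\hat\mu\to\mu$ in probability.
\end{proof}

\begin{remark}
Theorems~\ref{thm:periodic}--\ref{thm:jump}, together with the bound for the BM estimator, prove Theorem~\ref{thm:main}. For $r_*<r<3$, the estimator of Theorem~\ref{thm:jump} is consistent at every $\mu$, although by \eqref{eq:minimax} the minimax risk stays bounded away from $0$. If the same two rates alternate periodically, Theorem~\ref{thm:periodic} shows that no consistent estimator exists on the same trees.
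\end{remark}

\section{Conclusion and Discussion}

An\'e's condition reaches well beyond Gaussian models on trees of arbitrary height. It is necessary and sufficient for all rate profiles of small contrast, with no smoothness assumption, and for all periodic profiles. When the contrast is below $3$, the quantity $\one^\top\V^{-1}\one$ also determines the minimax error up to constants. In that range, the BM estimator loses at most a factor $8r^2/(9-r^2)$ in worst-case mean squared error, on any tree, against an estimator that knows $\sigma$.

The condition nevertheless does not describe all diffusive traits. Two models can have the same means and comparable covariances on every tree, and still disagree about whether the ancestral state can be recovered. By the results of \citet{hodinh} and \citet{vu}, this cannot happen within our class when the heights are bounded.

Let $r_c$ be the supremum of the contrasts for which An\'e's condition is necessary for all profiles. We have proved that $1<r_c\le r_*$, but we have not determined $r_c$, and the lower bound given by our proof is very close to $1$. We also do not know whether the restriction $r<3$ is needed for the order of the minimax error or for stationary profiles. Finally, our arguments use the fact that the trait is one-dimensional, through total positivity and the bounds on the gradient of the heat kernel. The corresponding questions for multivariate traits remain open.

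\begin{thebibliography}{99}

\bibitem[An\'e(2008)]{ane}
An\'e, C. (2008). Analysis of comparative data with hierarchical autocorrelation. \emph{Annals of Applied Statistics} 2, 1078--1102.

\bibitem[Aronson(1967)]{aronson}
Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. \emph{Bulletin of the American Mathematical Society} 73, 890--896.

\bibitem[Borgs et~al.(2006)]{bcmr}
Borgs, C., J. Chayes, E. Mossel, and S. Roch (2006). The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels. \emph{Proceedings of FOCS 2006}, 518--530.

\bibitem[Boucher et~al.(2018)]{boucher}
Boucher, F. C., V. D\'emery, E. Conti, L. J. Harmon, and J. Uyeda (2018). A general model for estimating macroevolutionary landscapes. \emph{Systematic Biology} 67, 304--319.

\bibitem[Davies(1997)]{davies}
Davies, E. B. (1997). Non-Gaussian aspects of heat kernel behaviour. \emph{Journal of the London Mathematical Society} 55, 105--125.

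\bibitem[Evans et~al.(2000)]{ekps}
Evans, W., C. Kenyon, Y. Peres, and L. J. Schulman (2000). Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability} 10, 410--433.

\bibitem[Fan and Roch(2018)]{fanroch}
Fan, W.-T. L. and S. Roch (2018). Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees. \emph{Electronic Journal of Probability} 23.

\bibitem[Felsenstein(1985)]{felsenstein}
Felsenstein, J. (1985). Phylogenies and the comparative method. \emph{The American Naturalist} 125, 1--15.

\bibitem[Formentin and K\"ulske(2009)]{fk}
Formentin, M. and C. K\"ulske (2009). A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton--Watson trees. \emph{Electronic Communications in Probability} 14, 587--596.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

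\bibitem[Ho and Dinh(2022)]{hodinh}
Ho, L. S. T. and V. Dinh (2022). When can we reconstruct the ancestral state? A unified theory. \emph{Theoretical Population Biology} 148, 22--27.

\bibitem[J\"ungel and Matthes(2006)]{jm}
J\"ungel, A. and D. Matthes (2006). An algorithmic construction of entropies in higher-order nonlinear PDEs. \emph{Nonlinearity} 19, 633--659.

\bibitem[Karatzas and Shreve(1991)]{ks}
Karatzas, I. and S. E. Shreve (1991). \emph{Brownian Motion and Stochastic Calculus} (2nd ed.). Springer.

\bibitem[Karlin(1968)]{karlin}
Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem[Karlin and McGregor(1959)]{km}
Karlin, S. and J. McGregor (1959). Coincidence probabilities. \emph{Pacific Journal of Mathematics} 9, 1141--1164.

\bibitem[Keilson and Wellner(1978)]{kw}
Keilson, J. and J. A. Wellner (1978). Oscillating Brownian motion. \emph{Journal of Applied Probability} 15, 300--310.

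\bibitem[Lesieur et~al.(2017)]{lkz}
Lesieur, T., F. Krzakala, and L. Zdeborov\'a (2017). Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. \emph{Journal of Statistical Mechanics}, 073403.

\bibitem[Liu and Ning(2019)]{liuning}
Liu, W. and N. Ning (2019). Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels. \emph{Journal of Statistical Physics} 174, 1161--1188.

\bibitem[Mossel(2001)]{mossel}
Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. \emph{Annals of Applied Probability} 11, 285--300.

\bibitem[OpenAI(2026)]{openai}
OpenAI (2026). A capacity criterion for four-state Potts reconstruction on trees. Preprint, \texttt{github.com/openai/math}.

\bibitem[Pemantle and Peres(2010)]{pp}
Pemantle, R. and Y. Peres (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Annals of Probability} 38, 184--206.

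\bibitem[Sly(2011)]{sly}
Sly, A. (2011). Reconstruction for the Potts model. \emph{Annals of Probability} 39, 1365--1406.

\bibitem[Stam(1959)]{stam}
Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.

\bibitem[Vu et~al.(2023)]{vu}
Vu, N. L., T. P. Nguyen, B. T. Nguyen, V. Dinh, and L. S. T. Ho (2023). When can we reconstruct the ancestral state? Beyond Brownian motion. \emph{Journal of Mathematical Biology} 86. arXiv:2207.12897.

\end{thebibliography}

\end{document}
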